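# Approximating start times in single machine sequencing with release dates and precedence constraints

Claude

*Autonomous unpublished manuscript*

For the problem of minimising the weighted sum of start times on one machine with release dates and precedence constraints, we study a linear program made up of $O(n^3)$ of the ordering inequalities of Dyer and Wolsey (1990). Every feasible point can be rounded to a schedule in which each job starts no later than $(3+\sqrt5)/2\approx2.618$ times its fractional start time. This job-by-job constant is best possible for that linear program. The time-indexed relaxation, by contrast, has an unbounded ratio for the same objective.

We also give, for every fixed $\varepsilon>0$, a polynomial time algorithm for the weighted sum of start times. Its ratio is $1+\varepsilon$ without precedence constraints and $2+\varepsilon$ with them.

## 1. Introduction

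This paper concerns the worst-case quality of lower bounds for single machine sequencing with release dates. Dyer and Wolsey [3] posed the problem with the objective $\sum w_jt_j$, where $t_j$ is the start time of job $j$. They compared formulations in ordering variables with formulations that discretise time. They found the latter stronger, but noted that the former accommodate precedence constraints naturally.

Later work measured such bounds against the weighted sum of completion times. See Goemans et al. [4], who prove a ratio of 1.6853 for the discretised relaxations, and Afrati et al. [1], who give an approximation scheme. With precedence constraints, Hall et al. [5] round a linear program within a factor 3 for every job, Skutella [10] obtains 2.542 for the weighted sum, and Sitters and Yang [9] obtain $2+\varepsilon$ using enumeration.

None of these guarantees carries over to start times. The two objectives differ by the constant $\sum w_jp_j$, which can exceed the optimal value of $\sum w_jt_j$ by any factor. A guarantee for start times does imply the same guarantee for completion times. We know of no earlier constant guarantee for the problem in its original form.

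In Sections 2 and 3 we show that a polynomial subfamily of the ordering inequalities of [3] can be rounded within the factor $(3+\sqrt5)/2$ for all start times at once, and that this is tight for the subfamily. Even for completion times this improves the job-by-job factor 3. In Section 4 we show that the discretised relaxations admit no constant factor, so in the worst case the ranking in [3] is reversed. In Section 5 we add partial enumeration and obtain the ratios $1+\varepsilon$ without precedence constraints and $2+\varepsilon$ with them.

## 2. The problem and an ordering relaxation

Let $N=\{1,\dots,n\}$. Job $j$ has processing time $p_j>0$, release date $r_j\ge0$ and weight $w_j>0$. Let $\prec$ be a partial order on $N$, possibly empty. The problem is

$$
(R)\qquad
\begin{aligned}
z=\min\ &\sum_{j\in N}w_jt_j,\\
&t_j\ge r_j &&\text{for } j\in N,\\
&t_j\ge t_i+p_i \ \text{ or }\ t_i\ge t_j+p_j &&\text{for } i\ne j,\\
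&t_j\ge t_i+p_i &&\text{for } i\prec j.
\end{aligned}
$$

We assume that the release dates have been tightened so that $r_j\ge r_i+p_i$ whenever $i\prec j$. This does not change the feasible schedules.

**Notation.** (i) $x^+=\max\{x,0\}$, and $p(G)=\sum_{j\in G}p_j$, with the same convention for other vectors.

(ii) $p_i(\tau)=\min\{p_i,(r_i+p_i-\tau)^+\}$. At least this much of job $i$ is processed after time $\tau$ in any schedule.

(iii) $\varphi=(1+\sqrt5)/2$, so that $\varphi^2=1+\varphi=2+1/\varphi=(3+\sqrt5)/2$.

The variable $\delta_{ij}$ indicates that $i$ is processed before $j$, and $\delta_{jj}=0$. Let $(O)$ be the linear program that minimises $\sum w_jt_j$ subject to

$$t_j\ge r_k+\sum_{i\ne j}p_i(r_k)\delta_{ij}-(r_k-r_j)^+\delta_{jl}\quad\text{for } j,k,l\in N\text{ with } r_k\le r_l,\tag{1a}$$

$$\delta_{ij}+\delta_{ji}=1,\quad \delta_{ij}\ge0\quad\text{for } i\ne j,\tag{1b}$$

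$$\delta_{ij}=1,\quad t_j\ge t_i+p_i\quad\text{for } i\prec j.\tag{1c}$$

Its value is denoted by $z^O$. Taking $k=l=j$ in (1a) gives $t_j\ge r_j$.

The inequalities (1a) are not new. They come from Proposition 4.1 of [3] on choosing $\alpha(i)=j$ for $i\ne j$ and $\alpha(j)=l$. The case $l=k$ is Proposition 4.2 of [3].

**Proposition 2.1.** *$(O)$ is a relaxation of $(R)$.*

**Proof.** Only (1a) needs checking. If the sum in (1a) is positive for a schedule, that much work is done between times $r_k$ and $t_j$, and the inequality holds. Suppose the sum is zero. If $\delta_{jl}=0$, then $t_j\ge r_l\ge r_k$. If $\delta_{jl}=1$, the right-hand side is at most $r_j$. □

For the next two lemmas, $(t,\delta)$ is any feasible point of $(O)$.

**Lemma 2.2.** *For $j,l\in N$ and every real $\tau\in[0,r_l]$,*

$$t_j\ge\tau(1-\delta_{jl})+\sum_{i\ne j}p_i(\tau)\delta_{ij}.$$

**Proof.** When $\tau$ is a release date this follows from (1a). The right-hand side is convex in $\tau$ between consecutive release dates, and nondecreasing before the first one. □

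The following averaging argument is standard, see [5, 8].

**Lemma 2.3.** *Let $G\subseteq N$ and $q\ge0$. If $t_j\ge b_j+\sum_{i\in G}q_i\delta_{ij}$ for all $j\in G$, then*

$$\sum_{j\in G}q_j(2t_j+q_j)\ge q(G)^2+2\sum_{j\in G}q_jb_j.$$

*In particular, $\sum_{j\in G}p_j(2t_j+p_j)\ge p(G)^2$ for every $G$.*

**Proof.** Multiply the inequality for $j$ by $2q_j$, add, and use (1b). For the last claim take $\tau=0$ in Lemma 2.2. □

## 3. Rounding job by job

**Theorem 3.1.** *Given a feasible point $(t,\delta)$ of $(O)$, one can find in $O(n^2)$ arithmetic operations a feasible schedule in which every job $j$ starts by time $\varphi^2t_j$.*

Put $m_j=2t_j+p_j$, and number the jobs so that $m_1\le\dots\le m_n$. This is the midpoint order of Munier, Queyranne and Schulz [7]. By (1c), $i\prec j$ implies $i<j$.

The schedule is built from left to right. Let $U$ be the set of jobs not yet scheduled. For $l\in U$ define

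$$U_l=\{i\in U:i\le l\},\qquad P_l=p(U_l),\qquad Q_l=P_l-p_l,\qquad \beta_l=m_l-P_l=2t_l-Q_l.$$

The next job will start at time

$$\theta=\min_{l\in U}\,(\varphi^2t_l-Q_l).$$

The *slack* of $l\in U$ is

$$s_l=\varphi^2t_l-Q_l-\theta=\frac{\varphi^2}{2}\beta_l+\frac{Q_l}{2\varphi}-\theta.\tag{2}$$

All slacks are nonnegative, and at least one is zero.

**Definition 3.2.** A job $i\in U$ is *released* if $r_i\le\theta$, and *pending* otherwise. It is *safe* if $p_i\le s_l$ for all $l\in U$ with $l<i$.

**Lemma 3.3.** *We have $\beta_l\ge0$ for all $l\in U$, and hence $\theta\ge0$. Moreover, for $l<f$ in $U$,*

$$\beta_l\ge(P_f-P_l)(1-\beta_f/P_l).\tag{3}$$

**Proof.** Lemma 2.3 applied to $U_l$ gives $P_lm_l\ge P_l^2$. Thus $\beta_l\ge0$ and $Q_l\le2t_l\le\varphi^2t_l$. Applied to $U_f$ it gives $P_lm_l+(P_f-P_l)m_f\ge P_f^2$, which rearranges to (3). □

**Lemma 3.4.** *Every nonempty $U$ contains a job that is released, is safe, and has no predecessor in $U$.*

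**Proof.** Fix $f\in U$ with $s_f=0$. If $\theta=0$, then (2) gives $\beta_f=Q_f=0$. So $f$ is the first job of $U$ and $r_f\le t_f=0$, and $f$ will do. If no job of $U$ is pending, the first job of $U$ will do. We may therefore assume that some job is pending, and scale time so that $\theta=1$.

For $i\in U$ put

$$q_i=\begin{cases}p_i&\text{if } i\text{ is pending},\\(p_i-1)^+&\text{if } i\text{ is released},\end{cases}\qquad y_i=\min\{\delta_{ik}:k\in U\text{ pending}\},$$

and let $Y=\sum_{i\in U}q_iy_i$. Note that $y_i=0$ when $i$ is pending. Since $q_i\le p_i(1)$, Lemma 2.2 gives

$$t_j\ge1-y_j+\sum_{i\in U}q_i\delta_{ij}\quad\text{for } j\in U.\tag{4}$$

*Step 1: prefixes with no released job.* Suppose every job of $U_l$ is pending. By (4), each $j\in U_l$ satisfies $t_j\ge1+Y+\sum_{i\in U_l}p_i\delta_{ij}$. Lemma 2.3 gives $\beta_l\ge2+2Y$, so

$$s_l\ge\varphi+\varphi^2Y>0.\tag{5}$$

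As $s_f=0$, some job is released. Let $u$ be the first released job of $U$. A predecessor of $u$ in $U$ would be released and have a smaller index, so there is none.

If $u$ is safe we are done, so assume it is not. Then (5) gives $p_u>\varphi+\varphi^2Y$. Write

$$q=p_u-1>1/\varphi,\qquad \eta=(q+2)/\varphi^3.$$

Using $Y<(q-1/\varphi)/\varphi^2$ and $1-2/\varphi^2=1/\varphi^3$, we obtain

$$q\ge q-2Y>\eta>1/\varphi.\tag{6}$$

*Step 2: prefixes with one released job.* We first record a general bound. Suppose $U_l$ contains $\nu\ge1$ released jobs, each longer than 1. Then $\sum_{j\in U_l}q_j=P_l-\nu$. Also $m_j=2t_j+q_j$ for the pending jobs of $U_l$, and $m_j=2t_j+q_j+1$ for the released ones. Hence (4) and Lemma 2.3 give

$$\beta_l\ge2-\nu+\frac{1}{P_l-\nu}\Big(\sum_{i\in U_l\text{ released}}q_i-2Y\Big).\tag{7}$$

If $u$ is the only released job of $U_l$, this and (6) give

$$\beta_l\ge1+\frac{\eta}{P_l-1},\tag{8}$$

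and so $s_l>0$.

As $s_f=0$, there is a second released job. Let $v$ be the first released job after $u$. Its only possible predecessor in $U$ is $u$. But $u\prec v$ would give $r_v\ge p_u>1$, so it has none. It remains to prove that $v$ is safe.

*Step 3: the prefix ending at $v$.* Put $\lambda'=Q_v-1$, so that $\lambda'\ge q>\eta$. We claim that

$$\beta_v\ge\frac{\eta}{\lambda'}>\frac{1}{\varphi\lambda'}.\tag{9}$$

If $p_v\le1$, apply (8) to the job $l$ just before $v$ in $U$, and use $\beta_v\ge\beta_l-p_v$. If $p_v>1$, then (7) with $\nu=2$ gives $\beta_v\ge(\eta+q_v)/(\lambda'+q_v)\ge\eta/\lambda'$. This proves (9). Now (2) gives

$$s_v>\frac{\varphi}{2\lambda'}+\frac{\lambda'+1}{2\varphi}-1\ge\frac1{2\varphi}>0.$$

Every job up to $v$ thus has positive slack, so $f>v$. From $s_f=0$ and $\beta_f\ge0$ we get

$$\beta_f=\frac{2-Q_f/\varphi}{\varphi^2},\qquad P_v\le Q_f\le2\varphi.\tag{10}$$

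*Step 4: job $v$ is safe.* Suppose that $s_l<p_v$ for some $l<v$ in $U$. By (10), $p_v\le2\varphi-p_u<\varphi$. So (5) shows that $l\ge u$.

Put $\lambda=P_l-1$, so that $q\le\lambda\le\lambda'$. We have $Q_l\ge P_l-p_u=\lambda-q$. Indeed this is an equality if $l=u$, and otherwise $Q_l\ge p_u>\varphi>P_l-p_u$. Hence (2) and (8) give

$$p_v>s_l\ge\frac1{2\varphi}\Big(1+\lambda-q+\frac{q+2}{\lambda}\Big).\tag{11}$$

Note also that $Q_f\ge P_l+p_v=1+\lambda+p_v$.

Suppose first that $\lambda\ge1$. Then $(\lambda-q)(1-1/\lambda)\ge0$, that is, $\lambda-q+q/\lambda\ge1$. So (11) gives $p_v>(1+1/\lambda)/\varphi$, and

$$Q_f>1+\lambda+\frac1\varphi\Big(1+\frac1\lambda\Big)\ge2+\frac2\varphi=2\varphi.$$

This contradicts (10).

Suppose now that $\lambda<1$. Since $q+2>\varphi^2$, (11) gives

$$p_v>\frac1{2\varphi}+\frac{\varphi}{2\lambda}>1.1,\qquad Q_f>1+\frac1{2\varphi}+\lambda+\frac{\varphi}{2\lambda}\ge1+\frac1{2\varphi}+\sqrt{2\varphi}>3.1.$$

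By (10), $\beta_f<0.04$.

Next, $\lambda'-\lambda+1/(\varphi\lambda')\ge1/\varphi$. This is clear if $\lambda'\le1$, and otherwise it follows from $\lambda'-\lambda>\lambda'-1\ge(1-1/\lambda')/\varphi$. Using $m_f\ge m_v$ and (9), we get

$$P_f-P_l\ge P_v-P_l+\beta_v-\beta_f=p_v+\lambda'-\lambda+\beta_v-\beta_f>p_v+0.57.$$

Since $P_l>1.6$, (3) gives $\beta_l>0.975\,(p_v+0.57)$. By (2) and $p_v>1.1$,

$$s_l>1.27\,(p_v+0.57)-1>p_v.$$

This contradicts the choice of $l$. □

**Proof of Theorem 3.1.** Begin with $U=N$. Choose a job $i$ as in Lemma 3.4, start it at time $\theta$, delete it from $U$, and repeat. Its start time satisfies $r_i\le\theta\le\varphi^2t_i$, and its predecessors have already been scheduled.

For $l<i$ in $U$, safety gives $\varphi^2t_l-Q_l\ge\theta+p_i$. For $l>i$, deleting $i$ lowers $Q_l$ by $p_i$. So the next value of $\theta$ is at least the completion time of $i$, and the schedule is feasible. Each iteration takes $O(n)$ operations. □

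**Corollary 3.5.** *We have $z\le\varphi^2z^O$. More generally, let $F$ be any nondecreasing, positively homogeneous function of the start times. Rounding a minimiser of $F$ over* (1) *gives a schedule whose value under $F$ is at most $\varphi^2$ times the optimum.*

This covers all monotone norms of the start times. It also covers the maximum of finitely many weighted sums, for which the relaxation is again a linear program.

**Proposition 3.6.** *The constant $\varphi^2$ in Theorem 3.1 cannot be lowered, even without precedence constraints and with $\delta$ required to be a convex combination of linear orders.*

**Proof.** Let $M\ge3$. Take three long jobs with $p=1$ and $r=0$. Add $M-1$ short jobs of length $1/M^2$, released at $1/M,\dots,(M-1)/M$.

Let $\delta$ put the short jobs first, in order of release, followed by the long jobs in uniformly random order. Set $t_j=r_j$ for short jobs and $t_j=1+1/M$ for long jobs. For a short job $j$, the right-hand side of (1a) is at most $r_j$. For a long job it is at most $r_k+2\cdot\frac12(1-r_k)+1/M$. So the point is feasible.

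In any schedule, let the first long job start at time $x$. If $x\ge1/\varphi$, the last long job starts no earlier than $2+1/\varphi=\varphi^2$. Otherwise some short job is released in $(x,x+1/M]$, and it starts no earlier than $x+1$. Thus for some job the ratio of its start time to $t_j$ is at least

$$\min\Big\{\frac{\varphi^2}{1+1/M},\ \frac{\varphi}{1/\varphi+1/M}\Big\},$$

which tends to $\varphi^2$. □

No convex relaxation has a job-by-job constant below 2. With $n$ unit jobs released at time 0, the average of all schedules without idle time has $t_j=(n-1)/2$ for every $j$.

## 4. A comparison with time discretisation

For integer data, the time-indexed relaxation $(E)$ of [3] has a variable $x_{j\tau}\ge0$ for each integer start time $\tau\ge r_j$ within the horizon. Its constraints are

$$\sum_\tau x_{j\tau}=1,\qquad \sum_j\ \sum_{\tau-p_j<s\le\tau}x_{js}\le1,\qquad t_j=\sum_\tau\tau x_{j\tau}.$$

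Its value $z^E$ is at least that of each of the relaxations A to D in [3].

**Proposition 4.1.** *The ratios $z/z^E$ and $z^O/z^E$ are unbounded on instances with three jobs and no precedence constraints.*

**Proof.** For an integer $k\ge2$, take the data of Table 1. Job 3 serves only to make every valid horizon long enough.

Table 1

| $j$ | 1 | 2 | 3 |
|---|---|---|---|
| $p_j$ | $k^2$ | $1$ | $1$ |
| $w_j$ | $k$ | $1$ | $1/k$ |
| $r_j$ | $0$ | $k$ | $2k^2$ |

If job 1 precedes job 2, then $w_2t_2\ge k^2$. Otherwise $w_1t_1>k^2$. So $z\ge k^2$.

Now set $x_{1,0}=1-1/k$, $x_{1,2k}=1/k$, $x_{2,\tau}=1/k$ for $k\le\tau<2k$, and $x_{3,2k^2}=1$. This is feasible in $(E)$, with $t_1=2$, $t_2<2k$ and $t_3=2k^2$. Hence $z^E<6k$. Finally, $z^O\ge k^2/\varphi^2$ by Corollary 3.5. □

In $(E)$ a short job can pass through a small fraction of the machine left free by a long job. The inequalities (1a) make one of the two jobs pay for the conflict.

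## 5. Partial enumeration at every time scale

In this section the data of $(R)$ are integers and $n\ge2$, so that $z\ge1$. Let $\rho=1$ if there are no precedence constraints, and $\rho=2$ otherwise.

**Theorem 5.1.** *For every fixed $\varepsilon>0$, a feasible schedule for $(R)$ with $\sum w_jt_j\le(\rho+\varepsilon)z$ can be found in polynomial time.*

Cutting time at geometrically spaced points, and enumerating the long jobs in each piece, are established methods for completion times [1, 9]. There a job may be held back until a small multiple of its own length at little cost. For start times this is not allowed, and a job begun on one time scale may run through any number of later ones. We therefore let each piece decide which jobs to postpone, and we join the pieces by a shortest path that records the job run last in each.

**Definition 5.2.** A *window problem* consists of a set $N'$ of jobs with rational data, an integer $H\ge1$, and a penalty $\pi\ge2H$. When $\rho=2$ it also has precedence constraints, a set of *required* jobs and a set of *forbidden* jobs.

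A *plan* is a set $A\subseteq N'$ together with a feasible schedule $\sigma$ of $A$. The set $A$ must be closed under predecessors, contain all required jobs, and contain no forbidden job. The *length* of a plan is its last completion time, and

$$\operatorname{cost}_\gamma(A,\sigma)=\sum_{j\in A}w_j(\sigma_j-\gamma)^++\pi\,w(N'\setminus A).$$

**Lemma 5.3.** *Let $H$ be fixed. Suppose a plan of length at most $H$ exists, and let $(A^*,\sigma^*)$ minimise $\operatorname{cost}_1$ among such plans. In polynomial time one can find a plan $(A,\sigma)$ of length at most $\rho H+3$ with*

$$\operatorname{cost}_7(A,\sigma)\le\rho\,\operatorname{cost}_1(A^*,\sigma^*).$$

**Proof.** We try polynomially many guesses about $(A^*,\sigma^*)$, and keep the best resulting plan of length at most $\rho H+3$. It suffices to analyse the correct guess. *Slot* $s$ is the interval $[s,s+1)$, for $s=0,\dots,H-1$.

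*The case $\rho=1$.* Call a job large if $p_j>1/H$, and small otherwise. Guess the at most $H^2$ large jobs of $A^*$, their order, and the slots in which they start. Postpone the other large jobs. For each slot $s$, guess the total length $c_s$ of the small jobs starting in it, rounded up to a multiple of $1/H$.

Assign each small job $j$ fractionally, either to slots $s\ge\lfloor r_j\rfloor$ at cost $w_j(s-1)^+$, or to postponement at cost $w_j\pi$. Slot $s$ may receive total length at most $c_s$. The plan $(A^*,\sigma^*)$ gives a feasible assignment.

As in [6], a basic optimal solution splits at most $H$ jobs. Give each split job the cheapest option that it uses. The cost does not rise, and the total excess over the capacities is at most 1.

Sequence the jobs by slot. Within a slot put the small jobs first, and then the large jobs in their guessed order. Start each job as early as possible.

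Consider a job $j$ assigned to slot $s$. Some job starts in slot $s$ under $\sigma^*$; let $f$ be the last one. The time $\sigma_j$ equals $r_i$ plus the length of the jobs from $i$ up to but excluding $j$, for some job $i$ in a slot $s'\le s$. Here $r_i<s'+1$.

Under $\sigma^*$, the jobs other than $f$ starting in slots $s',\dots,s$ have total length at most $s+1-s'$. If $f$ is large it does not precede $j$ in our sequence, and otherwise $p_f\le1$. Rounding the capacities adds at most 1, and so do the split jobs. Hence $\sigma_j\le s+5$, and $(\sigma_j-7)^+\le(s-1)^+$. This proves the cost bound.

In the same way, the length is at most $(s'+1)+(H-s')+2=H+3$.

*The case $\rho=2$.* Now call a job large if $p_j>1$. Following the idea of [9], guess the at most $H$ large jobs $b\in A^*$ and the numbers $\lfloor\sigma_b^*\rfloor$. Give each guessed job that number as its label, and give every other job $j$ the label $\lfloor r_j\rfloor$. Let $\hat r_j$ be the largest label of $j$ or a predecessor of $j$. Then $\hat r_j\le\sigma_j^*$ for $j\in A^*$, and $\hat r_b=\lfloor\sigma_b^*\rfloor$ for guessed $b$.

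Let $e_j$ be the maximum of $\hat r_j$ and of $\lfloor p_b\rfloor$ over guessed jobs $b$ with $\hat r_b<\hat r_j$. If $j\in A^*$, every such $b$ starts before $j$ under $\sigma^*$. Therefore $e_j\le\sigma_j^*$ for $j\in A^*$.

Use variables $x_{js}\ge0$ for $e_j\le s<H$, the fraction of $j$ processed in slot $s$, and $x_{j\infty}\ge0$, the fraction postponed. Put $\mu_j=\sum_ssx_{js}+\pi x_{j\infty}$. Minimise $\sum w_j\xi_j$ subject to

$$
\begin{aligned}
&\sum_sx_{js}+x_{j\infty}=1,\qquad \sum_jp_jx_{js}\le1,\\
&\xi_j\ge\mu_j-p_j/2-1,\qquad \xi_j\ge\pi x_{j\infty},\\
&\mu_i\le\mu_j,\qquad x_{i\infty}\le x_{j\infty}\qquad\text{for } i\prec j.
\end{aligned}
$$

Fix $x_{j\infty}=0$ for required jobs. Fix $x_{j\infty}=1$ for forbidden jobs and for large jobs not guessed. The plan $(A^*,\sigma^*)$ gives a feasible point of value at most $\operatorname{cost}_1(A^*,\sigma^*)$.

Take an optimal solution, and let $A=\{j:x_{j\infty}\le1/2\}$. This set meets the conditions of Definition 5.2, and $\pi\le2\xi_j$ for $j\notin A$. For nonempty $G\subseteq A$ and $\tau=\min_{j\in G}e_j$, we have

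$$p(G)\le2(H-\tau),\qquad \max_{j\in G}\mu_j\ge\tau+p(G)/2-1.\tag{12}$$

The first inequality follows from the slot capacities. For the second, the postponed parts of the jobs of $G$ have total length at most $H$. Move them into extra slots $H,\dots,2H-1$, which does not increase any $\mu_j$. Then $\sum_{j\in G}p_j\mu_j\ge\int_\tau^{\tau+p(G)}\lfloor x\rfloor\,dx$, and the claim follows.

List $A$ by nondecreasing $\mu_j$, breaking ties consistently with $\prec$. Whenever the machine is free, start the first listed job whose date $\hat r_j$ has been reached. This respects $\prec$, since both $\hat r$ and the list do.

Fix $j\in A$. Let $G$ be the maximal run of jobs that ends with $j$, has no idle time, and contains no job listed after $j$. Let $\tau=\min_{i\in G}e_i$.

If the run begins at time 0 or after idle time, it begins by time $\tau$. Otherwise it follows a job $b$ listed after $j$, started at some time $\theta$. Then $\hat r_i>\theta\ge\hat r_b$ for all $i\in G$. So $\tau\ge\theta$, and $\tau\ge p_b-1$ whether or not $b$ is large.

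In either case the run begins by time $2\tau+1$. By (12), job $j$ starts by

$$2\tau+1+p(G)-p_j\le2\mu_j-p_j+3\le2\xi_j+5.$$

The first inequality of (12), applied to the last busy period, shows that all jobs finish by time $2H$.

Finally delay every job by 1. The release dates $r_j$ are then respected, the length is at most $2H+1$, and $(\sigma_j-7)^+\le2\xi_j$ for $j\in A$. □

**Proof of Theorem 5.1.** It is enough to obtain the ratio $\rho+2\varepsilon$ for $\varepsilon\le1$. Put $k=\lceil52/\varepsilon\rceil$, $K=2^k$ and $T=\max_jr_j+p(N)$. Let $t^*$ be an optimal schedule, and let $W(a)$ be the total weight of the jobs with $t_j^*\ge a$.

*The scales.* Let $a_l=a_0K^l$ for $l=0,\dots,L$, where $L$ is least with $a_L\ge w(N)T$. For $a_0$ we try the $k$ largest integer powers of 2 that satisfy $7a_0w(N)\le\varepsilon$. These choices give disjoint sets of powers of 2, and the powers of 2 not exceeding $t_j^*$ sum to at most $2t_j^*$. So one choice satisfies

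$$\sum_la_lW(a_l)\le2z/k.\tag{13}$$

We analyse that choice.

*The network.* Add a dummy job 0 whose data are all zero. Nodes are triples $(l,B,g)$ with $g\in N\cup\{0\}$:

- The source is $(0,0,0)$.
- For $0<l<L$, the time $B$ ranges over $a_l,2a_l,\dots,(K-1)a_l$.
- The sinks are the nodes $(L,a_L,g)$.

Consider nodes $(l,B,g)$ and $(l',B',h)$ with $l<l'$, and an integer $H$ with $1\le H\le K+1$. Write $a=a_l$ and $a'=a_{l'}$, and suppose that

$$r_h\le B+Ha,\qquad p_h\le B'-B+a'.\tag{14}$$

Form a window problem on $N\setminus\{g,h\}$ with release dates $(r_j-B)^+$ and penalty $\pi=B'-B+13a'$. The predecessors of $h$ are required and its successors are forbidden. Apply Lemma 5.3 with $a$ as the unit of time, noting that $\pi/a\ge13K\ge2H$.

If a plan $(A,\sigma)$ is returned, express it in the original units and append $h$ at $\sigma_h=(\rho H+3)a$. Add an arc between the two nodes with cost

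$$\sum_{j\in A\cup\{h\}}w_j(\sigma_j-7a)^++\pi\,w\big(N\setminus(A\cup\{g,h\})\big).$$

As $(\rho H+3)a\le5a'$, (14) shows that all jobs of this arc finish by time $D=B'-B+6a'$. The network has polynomial size.

*A cheap path exists.* Group 0 consists of the dummy job, placed first at time 0, and the jobs with $t_j^*<a_1$. For $l\ge1$, group $l$ consists of the jobs with $a_l\le t_j^*<a_{l+1}$.

Associate the source with group 0. With each other nonempty group $l$ associate the node $(l,B,g)$, where $B$ is the first start time in the group rounded down to a multiple of $a_l$, and $g$ is the last job of the preceding nonempty group. End at the sink that carries the last job of the schedule.

Take consecutive nodes $(l,B,g)$ and $(l',B',h)$ in this sequence, so that $h$ is the last job of group $l$. Put $H=\lfloor(t_h^*-B)/a\rfloor+2\le K+1$. Then (14) holds, because $h$ starts in $[B,B+Ha]$ and ends by $B'+a'$.

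The window problem has the following plan of length at most $Ha$. The jobs of earlier groups, other than $g$, keep their times $t_j^*$ and so finish before time $a$. Each job $j\ne h$ of group $l$ starts at $t_j^*-B+a$.

Also $\sigma_h-7a\le\rho(t_h^*-B)$. By Lemma 5.3 the arc exists, and its cost is at most

$$\rho\Big(\sum_{j\in\text{group }l}w_j(t_j^*-B)+(B'-B+13a')\,W(a')\Big).$$

Summing along the path, the differences $B'-B$ telescope for each job. By (13), the path costs at most $\rho(1+26/k)z\le(\rho+\varepsilon)z$.

*From a path to a schedule.* Take a cheapest path from the source to a sink. Its cost is at most $3z$, while the penalty on its last arc is at least $13a_L>3z$. So the last arc postpones no job.

Allot to the arcs consecutive periods of their lengths $D$, beginning at time 0. In each period, run those jobs of $A\cup\{h\}$ that have not yet been run, each at offset $\sigma_j$.

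The period of an arc leaving $(l,B,g)$ begins no earlier than $B$, so release dates are respected. The job $g$, unless it is the dummy, has already been run. Every other predecessor of a job in $A\cup\{h\}$ comes earlier in the same plan. Hence all jobs are run and the schedule is feasible.

Let $j$ be run in the period of an arc whose tail has scale $a$. It was postponed on every earlier arc, and paid $\pi=D+7a'$ per unit weight there. Its start time is at most the sum of the earlier lengths $D$, plus $7a$, plus $(\sigma_j-7a)^+$. The term $7a$ is covered by the penalty on the preceding arc, except in the first period, where $a=a_0$.

So the value of the schedule exceeds the cost of the path by at most $7a_0w(N)\le\varepsilon z$. □

## 6. Concluding remarks

For the weighted sum of start times, the ordering relaxation $(O)$ is within a factor 2.619 of the optimum on every instance, with or without precedence constraints. The time-indexed relaxation has no such guarantee. This is a statement about the worst case, and is consistent with the time-indexed bound being the stronger one on typical data.

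Bansal and Khot [2] rule out every constant ratio below 2 for completion times with precedence constraints, assuming a strengthened form of the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$. Under those assumptions the constant 2 in Theorem 5.1 cannot be lowered either. The degree of the polynomial in that theorem is exponential in $1/\varepsilon$, so the algorithm is not practical.

Two constants remain undetermined. Proposition 3.6 concerns all jobs at once, and the worst ratio $z/z^O$ for a single weight vector may be less than $\varphi^2$. For the full family of inequalities in Proposition 4.1 of [3], we have shown only that the best job-by-job constant lies between 2 and $\varphi^2$.
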